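# THE CRITICAL MOMENT OF LEAST-SQUARES DECODING WITH FULL-RANK SIGN CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace-coded zeroth-order adaptation draws a $B\times K$ matrix of random signs, redraws it until it has full rank, and decodes with its pseudoinverse. However, the rank test accepts matrices whose pseudoinverse has norm $K^{(1/2-o(1))K}$, and existing invertibility estimates do not say how much these matrices contribute to an expectation. We ask how many moments of the decoder stay at the Gaussian scale. The answer is $2(B-K)/\log_2B$, up to a factor $1+o(1)$ and an additive term of at most two, whereas a Gaussian code has critical order $B-K+1$. Specifically, we prove a lower-tail bound for the least singular value on the full-rank event that holds at every scale and has no additive error. Its main ingredient is a bound, with sharp leading exponent, on the number of cube vertices in a thin slab that contains a basis. Explicit families of nearly singular codes give the matching obstruction. As a consequence, about $\log_2B$ spare samples suffice to control the second moment, and we obtain the asymptotic convergence constant and mean squared error of the coded gradient estimator.

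## 1 INTRODUCTION

SCOPE (Anonymous, 2027) measures $K$ directional responses in two forward passes by giving each of $B$ samples its own signed combination of directions. The signs form a code matrix $C$, which is accepted whenever it has rank $K$, and the responses are decoded with $C^\dagger$. The method's convergence bound contains the expectation $\mathbb E_C\|C^\dagger\|^2$. That work observes that this quantity is finite because there are finitely many codes, but does not estimate it.

However, a finite expectation can be enormous. Full-rank sign matrices can have inverses of norm $K^{(1/2-o(1))K}$ (Alon & Vũ, 1997), while standard lower-tail estimates stop improving at probability $e^{-cB}$ (Rudelson & Vershynin, 2009). Combining those estimates with a worst-case bound controls the expectation only when $B$ is at least of order $K\log K$. This excludes every fixed aspect ratio, including SCOPE's choice $B=4K$.

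We therefore ask: **how many moments of the decoder does a rank test control?** We show that the transition occurs at

$$p_*=\frac{2(B-K)}{\log_2B}.$$

Below this order, a rank-tested sign code obeys Gaussian-size moment bounds. Above it, rare accepted codes dominate.

**Contributions.** **1)** We prove a tail bound without an additive error for full-rank sign matrices of every aspect ratio. For the second moment, it lowers the sufficient batch size from order $K\log K$ to $K+(1+o(1))\log_2K$. **2)** We show that the exponent is optimal, including its leading constant, whenever $B-K\gg\log B$. For proportional dimensions, we also determine the growth of the moments beyond the transition. **3)** We evaluate SCOPE's convergence constant and first-order estimation error, which yields a rule for the subspace dimension.

## 2 RELATED WORK

### 2.1 Invertibility and Inverse Moments

Rudelson & Vershynin (2009) established the basic lower-tail bound for rectangular subgaussian matrices. For square sign matrices, its additive term has been sharpened by Tikhomirov (2020), Hu et al. (2026), and Gong (2026). Such a term is unavoidable in these results because they include the singular event.

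Gaussian matrices satisfy bounds without it (Chen & Dongarra, 2005). Mourtada (2022) obtains inverse moments under a small-ball assumption that excludes sign vectors, and Sarkar et al. (2026) show that subgaussianity alone is insufficient. Dereziński et al. (2021) treat discrete sketches by conditioning on an event that already bounds the inverse. We condition only on its existence.

### 2.2 Ill-Conditioned Matrices and Lattice Gaussians

Håstad (1994) and Alon & Vũ (1997) constructed extremely ill-conditioned sign systems. Our lower bound needs many such matrices, so we complete a random block to a unimodular matrix. The completion uses multistep Fibonacci numbers, which Shah (2022) used to realize determinants of binary matrices.

Our upper bound borrows the duplication argument behind the correlation inequalities of Ginibre (1970) and Regev & Stephens-Davidowitz (2017), and a smoothing estimate of the type proved by Micciancio & Regev (2007). Conditioning on rows that determine a hyperplane follows Kahn et al. (1995), and our net argument is a variant of the compressible-vector method in Rudelson & Vershynin (2009). Hu et al. (2026) also exploit dense spanning subsets of the cube. Our problem requires the sharp leading exponent relating the density of such a set to its width.

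## 3 PRELIMINARY

**Full-Rank Sign Codes.** Let $2\le K\le B$, let $A$ be uniform on $\{\pm1\}^{B\times K}$, and write $s(A)=\min_{\|x\|=1}\|Ax\|$. The code is $C=A/\sqrt K$ conditioned on $s(A)>0$. We use $\mathbb P$ for the unconditioned law and $\mathbb E_C$ for the conditioned expectation. Set

$$r=B-K+1,\qquad \tau=\sqrt B-\sqrt{K-1},\qquad \kappa=\frac{\tau}{s(A)}=\frac{\tau}{\sqrt K}\|C^\dagger\|,\qquad \mathcal M_p=(\mathbb E_C\kappa^p)^{1/p}.$$

For Gaussian entries, the probability that $s\le\epsilon\tau$ is at most $(e\epsilon)^r$, and the $p$th inverse moment is finite exactly when $p<r$ (see Chen & Dongarra, 2005). Thus $\mathcal M_p=O(1)$ is the Gaussian benchmark.

**Known Estimates.** We use three published results.

- **(F1)** There are absolute constants $L_0\ge1$ and $c_0\in(0,1)$ such that $\mathbb P(s(A)\le\epsilon\tau)\le(L_0\epsilon)^r+e^{-c_0B}$ for all $\epsilon\ge0$ (Rudelson & Vershynin, 2009). In particular, full rank has probability at least $1/2$ for large $B$.
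- **(F2)** The maximal minors of a uniform matrix in $\{0,1\}^{\ell\times(\ell-1)}$ have greatest common divisor one with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}>0.43$ (Nguyen & Wood, 2022).
- **(F3)** A uniform $\ell\times\ell$ sign matrix has $|\det|\ge\sqrt{\ell!}\,e^{-o(\ell)}$ with probability $1-o(1)$ (Tao & Vu, 2006). Normalizing the first row and column gives the same bound, divided by $2^{\ell-1}$, for a uniform $0/1$ matrix of order $\ell-1$.

## 4 METHODOLOGY

In this section, we bound the probability of nearly singular codes from above and below, and then combine the bounds. All proofs appear in Appendix A.

### 4.1 Thin Spanning Slabs

**Density versus Width.** If $0<s(A)\le t$, the rows of $A$ span $\mathbb R^K$ and lie in a slab of half-width $t$. An arbitrarily thin slab can contain half of the cube, as the hyperplane $a_1=a_2$ shows. The spanning condition rules this out. Define

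$$k(n,\eta)=\Big\lceil\log_2\big(2\sqrt{2n\ln(2n)}/\eta\big)\Big\rceil,$$

which is $(\tfrac12+o(1))\log_2n$ for fixed $\eta$.

**Proposition 1 (Spanning-Slab Inequality).** *Let $x\in\mathbb R^n$ be a unit vector, $t>0$, and $0<\eta\le1/2$. If $S=\{a\in\{\pm1\}^n:|\langle a,x\rangle|\le t\}$ spans $\mathbb R^n$, then*

$$\frac{|S|}{2^n}\le\left(\frac{40t}{\eta}\right)^{(1-\eta)/k(n,\eta)}.\tag{1}$$

Roughly, each factor of $\sqrt n$ lost in width halves the number of available vertices. A suitable set of $K-1$ rows determines the slab, and each remaining row must fall inside it. This produces the exponent $p_*$.

### 4.2 Nearly Singular Codes

**Abundance of Extreme Codes.** To affect moments of order $p_*$, the worst codes must be sufficiently numerous.

**Proposition 2 (Many Ill-Conditioned Codes).** *There is an absolute constant $L$ such that, as $K\to\infty$, uniformly in $B\ge K$,*

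$$\mathbb P\big(0<s(A)\le L^KK^{-K/2}\big)\ge2^{-K(B-K)}K^{-(1+o(1))K}.\tag{2}$$

This obstruction is the relevant one when $B$ and $K$ are comparable. For much taller codes, two columns that differ in one entry give the same threshold $p_*$.

### 4.3 Overall Moment Threshold

**Theorem 1 (Critical Moment).** *For every $\delta\in(0,1)$ there are positive constants $L_\delta,c_\delta,B_\delta$ such that the following hold for all $B\ge B_\delta$ and $2\le K\le B$.*

*(i) For every $\epsilon>0$,*

$$\mathbb P\big(0<s(A)\le\epsilon\tau\big)\le2(L_\delta\epsilon)^{(1-\delta)p_*}.\tag{3}$$

*(ii) If $1\le p\le(1-\delta)p_*$, then $\mathcal M_p\le L_\delta$.*

*(iii) If $p\ge(1+\delta)(p_*+2)$, then $\mathcal M_p\ge B^{c_\delta}$. If also $K\ge\delta B/4$, then $\mathcal M_p\ge K^{c_\delta K}$.*

*Moreover, if $K\to\infty$, $B/K\to\gamma\in(1,\infty)$, and $p/p_*\to\theta\in(0,\infty)$, then*

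$$\frac{\ln\mathcal M_p}{\tfrac12K\ln K}\longrightarrow\max\left\{0,\,1-\frac1\theta\right\}.\tag{4}$$

For fixed $p\ge1$, a surplus $B-K\ge(p/2+\delta)\log_2B$ therefore suffices. For fixed $p>2$, a surplus below $(p/2-1-\delta)\log_2B$ leaves the $p$th moment superexponentially large. Every fixed moment beyond the second thus needs a logarithmic surplus, although a constant surplus suffices for Gaussian codes.

## 5 CONSEQUENCES FOR SCOPE

**Setup.** Fix sample gradients $g_1,\dots,g_B\in\mathbb R^d$ with $d\ge K$. Let $g$ be their mean and $\nu^2=B^{-1}\sum_i\|g_i-g\|^2$. With code rows $\mathbf c_i$ and an independent standard Gaussian matrix $\mathbf Z\in\mathbb R^{d\times K}$, SCOPE's first-order estimator and convergence constant are

$$\widetilde g=\frac1K\mathbf ZC^\dagger\big(\mathbf c_i\mathbf Z^\top g_i\big)_{i\le B},\qquad V=\frac{B(dK+2)G^2}{K^2}\,\mathbb E_C\|C^\dagger\|^2,$$

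where $G^2$ bounds the mean squared sample gradient.

**Proposition 3 (Estimation Error).** *If $K\to\infty$ and $B/K\to\gamma\in(1,\infty)$, then*

$$V=(1+o(1))\frac{\gamma\,dG^2}{(\sqrt\gamma-1)^2},\qquad \mathbb E\|\widetilde g-g\|^2=(1+o(1))\,d\left(\frac{\|g\|^2}{K}+\frac{\nu^2}{B-K}\right).\tag{5}$$

*For any $B,K$ and $p\ge2$, if the Gram matrix of the $g_i$ is at least $\mu_0I$, then*

$$(\mathbb E\|\widetilde g\|^p)^{1/p}\ge\frac{\sqrt{\mu_0d}}{K}\,(\mathbb E_C\|C^\dagger\|^p)^{1/p}.\tag{6}$$

**Choice of Subspace Dimension.** At $B=4K$, we obtain $V\sim4dG^2$. The leading error in Eq. 5 is minimized at $K/B=\|g\|/(\|g\|+\nu)$, which is qualitatively consistent with the interior optimum in SCOPE's ablation. Eq. 6 shows that the large moments also occur in the gradient estimate itself.

## 6 CONCLUSION

A rank test gives a sign code Gaussian-size moments up to order $2(B-K)/\log_2B$, and this order is asymptotically exact whenever $B-K\gg\log B$. When the surplus is only logarithmic, our bounds leave an additive gap of two. In particular, they do not decide whether the second moment itself needs a growing surplus. The results are asymptotic and do not supply numerical constants for a batch of size 64.

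---

# Appendix

## A THEORETICAL ANALYSIS AND PROOFS

**Notation.** We write $\|z\|_{\mathbb T}$ for the distance from $z$ to $\mathbb Z$, $a_i$ for the rows of $A$, and $A_J$ for its restriction to the columns in $J$. Auxiliary symbols are local to each subsection.

### A.1 Proof of the Spanning-Slab Inequality

*Proof of Proposition 1.* We combine $k$ cube vertices into one vector with large entries and compare it with a lattice Gaussian, whose slab probability can be computed. Put

$$\rho=|S|/2^n,\qquad T_0=\sqrt{2n\ln(2n)},\qquad k=k(n,\eta),\qquad T=2^k,\qquad y=x/(Tt).$$

Then $2T_0/\eta\le T\le4T_0/\eta$.

**Binary Expansion.** Let $v=\frac12\sum_{i=0}^{k-1}2^ia^{(i)}$, where the $a^{(i)}$ are independent uniform sign vectors. With probability $\rho^k$ they all lie in $S$, and then $|\langle v,y\rangle|\le1/2$. Fourier inversion gives

$$e^{-\pi/4}\rho^k\le\mathbb Ee^{-\pi\langle v,y\rangle^2}\le\int_{\mathbb R}e^{-\pi\theta^2}\prod_{j=1}^n|D(\theta y_j)|\,d\theta,\tag{7}$$

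where $D(z)=\prod_{i=0}^{k-1}\cos(2^i\pi z)=\sin(\pi Tz)/(T\sin\pi z)$.

Write $u=T\|z\|_{\mathbb T}$. If $u<1$, the last cosine factor gives $|D(z)|\le\cos(\pi u/2)$. If $u\ge1$, the quotient gives $|D(z)|\le1/(2u)$. Since $\tan(\pi u/2)\ge u$ in the first case, both cases yield $|D(z)|\le(1+u^2)^{-1/2}$.

**Gaussian Domination.** Let $\mu_\sigma$ be the law on $\mathbb Z$ proportional to $e^{-\pi m^2/\sigma^2}$, taken to be the point mass at zero when $\sigma=0$. By Poisson summation and pairing $m$ with $-m$, its Fourier transform satisfies

$$1\ge\phi_\sigma(z)=\frac{\sum_me^{-\pi\sigma^2(m+z)^2}}{\sum_me^{-\pi\sigma^2m^2}}\ge e^{-\pi\sigma^2\|z\|_{\mathbb T}^2}.$$

Take $\sigma=\min\{T_0,T|\xi|/\sqrt{2\pi}\}$ with $\xi$ standard normal. Then

$$\mathbb E\phi_\sigma(z)\ge\mathbb Ee^{-\xi^2u^2/2}=(1+u^2)^{-1/2}\ge|D(z)|.$$

For $\boldsymbol\sigma\in[0,T_0]^n$, define the positive continuous function

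$$\Pi(\boldsymbol\sigma)=\mathbb E_{w\sim\otimes_j\mu_{\sigma_j}}e^{-\pi\langle w,y\rangle^2}=\int_{\mathbb R}e^{-\pi\theta^2}\prod_j\phi_{\sigma_j}(\theta y_j)\,d\theta.$$

With independent copies $\sigma_j$ of $\sigma$, Eq. 7 implies

$$\rho^k\le e^{\pi/4}\,\mathbb E\,\Pi(\boldsymbol\sigma).\tag{8}$$

**Correlation of the Widths.** For positive widths, put $\beta_j=\sigma_j^{-2}$ and $Q(w)=\sum_j\beta_jw_j^2+\langle w,y\rangle^2$. For $i\ne j$,

$$\partial_{\beta_i}\partial_{\beta_j}\ln\Pi=\pi^2\operatorname{Cov}(w_i^2,w_j^2)$$

under the law on $\mathbb Z^n$ proportional to $e^{-\pi Q(w)}$. Take independent $w,w'$ from this law, and set $U=w+w'$ and $U'=w-w'$. The pair $(U,U')$ ranges over integer vectors congruent modulo two, with weight $e^{-\pi(Q(U)+Q(U'))/2}$. Given their common residue, $U$ and $U'$ are therefore independent and identically distributed. Hence

$$2\operatorname{Cov}(w_i^2,w_j^2)=\mathbb E[U_iU_jU_i'U_j']=\mathbb E\big[\mathbb E(U_iU_j\mid U\bmod2)^2\big]\ge0.$$

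Thus $F=-\ln\Pi$ has nonpositive mixed derivatives in the widths. Its increment in one width can only decrease when the other widths increase. By continuity, this extends to zero widths.

**Removal of the Random Widths.** Define

$$f_j(z)=F(T_0,\dots,T_0,z,0,\dots,0)-F(T_0,\dots,T_0,0,0,\dots,0),$$

with $z$ in position $j$, and write $f_j^*=f_j(T_0)$. Since $F(0)=0$, telescoping and the preceding property give

$$F(\boldsymbol\sigma)\ge\sum_jf_j(\sigma_j),\qquad F(T_0\mathbf 1)=\sum_jf_j^*.$$

We have $f_j\ge0$ because $0<\phi_z\le1$. The normalizing constant of $\mu_z$ is $z\sum_me^{-\pi z^2m^2}$, so $\mu_z\le(T_0/z)\mu_{T_0}$ pointwise for $0<z\le T_0$. It follows that $f_j(z)\ge f_j^*-\ln(T_0/z)$.

For $z\ge1$, we have $\mathbb P(T_0/\sigma>z)\le2T_0/(Tz)\le\eta/z$. Therefore

$$\mathbb Ee^{f_j^*-f_j(\sigma_j)}\le\mathbb E\min\{e^{f_j^*},T_0/\sigma\}\le1+\int_1^{e^{f_j^*}}\frac\eta z\,dz\le e^{\eta f_j^*}.$$

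Multiplying over $j$ yields

$$\mathbb E\,\Pi(\boldsymbol\sigma)\le\Pi(T_0\mathbf 1)^{1-\eta}.\tag{9}$$

**Use of the Spanning Condition.** Let $H=T_0^{-2}I+yy^\top$. The normalizing constant of $\mu_{T_0}$ is at least $T_0$, so Poisson summation gives

$$\Pi(T_0\mathbf 1)\le\frac{1}{\sqrt{1+T_0^2\|y\|^2}}\sum_{z\in H^{-1/2}\mathbb Z^n}e^{-\pi\|z\|^2}.\tag{10}$$

Choose linearly independent $a_1,\dots,a_n\in S$. The vectors $b_i=H^{1/2}a_i$ satisfy $\|b_i\|^2\le n/T_0^2+T^{-2}\le1/\ln(2n)$, and every $z$ in the sum has $\langle z,b_i\rangle\in\mathbb Z$.

Express $z$ in the orthonormal Gram–Schmidt basis of the $b_i$. Given its earlier coordinates, its next coordinate lies in an arithmetic progression of spacing at least $\sqrt{\ln(2n)}$. A Gaussian sum over such a progression is largest when the progression contains zero. The sum in Eq. 10 is thus at most

$$\Big(\sum_{m\in\mathbb Z}(2n)^{-\pi m^2}\Big)^n\le\big(1+3(2n)^{-\pi}\big)^n\le2.$$

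Consequently $\Pi(T_0\mathbf 1)\le2Tt/T_0\le8t/\eta$. Eqs. 8 and 9 give $\rho^k\le e^{\pi/4}(8t/\eta)^{1-\eta}\le(40t/\eta)^{1-\eta}$. □

### A.2 Analysis of Small Singular Values

**Proposition 4 (Far Tail).** *For a uniform $B\times n$ sign matrix $A$ with $2\le n\le B$, any $u>0$, and $0<\eta\le1/2$,*

$$\mathbb P(0<s(A)\le u)\le\binom B{n-1}\left(\frac{40\sqrt n\,u}{\eta}\right)^{(1-\eta)(B-n+1)/k(n,\eta)}.\tag{11}$$

*Proof.* Suppose $0<s(A)\le u$. Choose a set $I$ of $n-1$ rows with maximal $(n-1)$-dimensional volume, and let $x_I$ be a unit normal to them.

If $h=|\langle a_i,x_I\rangle|>0$, the square matrix $A'$ with rows $I\cup\{i\}$ is invertible. The norm of each column of its inverse is the volume of the other $n-1$ rows divided by $|\det A'|$. By maximality, this is at most $1/h$. Hence $h\le\sqrt n\,s(A')\le\sqrt n\,u$.

All rows therefore lie in the slab with normal $x_I$ and half-width $\sqrt n\,u$, and the vertices of that slab span $\mathbb R^n$. For fixed $I$, the slab depends only on the rows in $I$. Condition on those rows, apply Proposition 1 to each remaining row, and sum over $I$. □

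The binomial factor is too costly at polynomial scales when $B-K$ is proportional to $B$. The next estimate covers that range.

**Proposition 5 (Polynomial Scales).** *Fix $\alpha,b\in(0,1/2]$ and $R\ge1$. Uniformly over $K\ge2$ with $B-K\ge\alpha B$, for all large $B$,*

$$\mathbb P\big(s(A)\le B^{1/2-b}\big)\le2^{-B+o(B)},\qquad \mathbb P\big(0<s(A)\le B^{-b}\big)\le3e^{-RB}.\tag{12}$$

*Proof.* We first localize a small singular value to $m=\min\{K,\lceil\ln^2B\rceil\}$ columns, then estimate the resulting narrow matrices.

**Localization.** We claim that there is $L=L(\alpha,R)$ such that, for each $u\ge1/B$, outside an event of probability $2e^{-RB}$,

$$s(A)\le u\quad\Longrightarrow\quad s(A_J)\le Lu\ \text{ for some }J\text{ with }|J|=m.\tag{13}$$

Hoeffding's inequality on constant-radius nets gives $L_1=L_1(R)$ with $\mathbb P(\|A\|>L_1\sqrt B)\le e^{-RB}$. Assume $\|A\|\le L_1\sqrt B$, and let $\chi\in(0,1)$ be a small constant chosen below. We may assume $u\le\chi\sqrt B/2$, since $s(A_J)\le\sqrt B$ always holds.

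Let $x$ be a unit vector with $\|Ax\|\le u$, and let $\Delta_j$ be its norm after deleting its $j$ largest coordinates in absolute value. If $\Delta_m\le u/(\chi\sqrt B)$, restricting $x$ to its $m$ largest coordinates proves Eq. 13 with $L=2(1+L_1/\chi)$.

Otherwise $m=\lceil\ln^2B\rceil$ and $\Delta_m>B^{-2}>(1-\chi^2)^{m/2}$. Some $j<m$ then has $\Delta_j^2-\Delta_{j+1}^2\le\chi^2\Delta_j^2$. Hence there are a set $J$ with $|J|<m$ and a power of two $\Delta\in[B^{-2}/2,1]$ such that $u\le2\chi\Delta\sqrt B$ and

$$\Delta\le\|x_{J^c}\|\le2\Delta,\qquad \|x_{J^c}\|_\infty\le2\chi\Delta.\tag{14}$$

There are $e^{o(B)}$ choices of $(J,\Delta)$. Covering the coordinates in $J$ and $J^c$ separately, the set of unit vectors satisfying Eq. 14 contains a $\chi\Delta$-net of size at most $(9/(\chi\Delta))^m(17/\chi)^K=e^{o(B)}(17/\chi)^K$. Some net point $x'$ satisfies $\|Ax'\|\le h\sqrt B$, where $h=(2+L_1)\chi\Delta$.

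For fixed $x'$, the Berry–Esseen theorem on $J^c$ gives $\mathbb P(|\langle a_1,x'\rangle|\le z)=O(z/\Delta+\chi)$. Thus $\mathbb Ee^{-\langle a_1,x'\rangle^2/h^2}=O_R(\chi)$. Markov's inequality yields $\mathbb P(\|Ax'\|\le h\sqrt B)\le(L_2\chi)^B$ with $L_2=L_2(R)$. The union bound is at most $e^{o(B)}(17L_2)^B\chi^{\alpha B}$, which is below $e^{-RB}$ for small $\chi$. This proves the claim.

**First Estimate.** Take $u=B^{1/2-b}$. For each $J$ of size $m$, choose a $1/B$-net of the unit sphere in $\mathbb R^J$. There are $e^{o(B)}$ points in all. Since $\|A_J\|\le B$, Eq. 13 gives a net point $x$ with $\|A_Jx\|\le Lu+1$. All but $m(Lu+1)^2=o(B)$ rows then satisfy $|\langle a_i,x\rangle|<m^{-1/2}$.

Each row does so with probability at most $1/2$, because flipping its sign at a largest coordinate of $x$ changes the inner product by at least $2m^{-1/2}$. A union bound over the net points and exceptional rows gives $2^{-B+o(B)}$.

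**Second Estimate.** Take $u=B^{-b}$. If $A$ has full rank, so does each $A_J$. Apply Proposition 4 with $n=m$ and $\eta=1/2$, noting that $k(m,1/2)=O(\ln\ln B)$. The probability that $0<s(A_J)\le Lu$ for some $J$ is at most $\exp(-\Omega(B\ln B/\ln\ln B))\le e^{-RB}$. Adding the exceptional event of Eq. 13 completes the proof. □

### A.3 Construction of Ill-Conditioned Codes

*Proof of Proposition 2.* We complete a typical binary block to a unimodular matrix while retaining one of its large minors.

**A Small Digit System.** Let $h=\lceil\sqrt{\ln K}\rceil$. Set $w_0=1$, $w_j=0$ for $j<0$, and $w_j=w_{j-1}+\dots+w_{j-h}$ for $j\ge1$. The sequence is nondecreasing, so for $j\ge1$,

$$2w_j\ge w_{j+1}=2w_j-w_{j-h}\ge(2-1/h)w_j.$$

Let $k$ be minimal with $W=\sum_{j=0}^kw_j\ge1+\sqrt{K\ln K}$. Then $m=k+h+1=(\frac12+o(1))\log_2K$. Since $w_j\le1+\sum_{i<j}w_i$, the subset sums of $w_0,\dots,w_k$ include every integer in $[0,W]$.

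In the variables $\omega_0,\dots,\omega_k,\omega'_0,\dots,\omega'_h$, consider the $m$ linear forms

$$E_l=\omega'_l+\sum_{i\equiv l\ (\mathrm{mod}\ h+1)}\omega_i\qquad(0\le l\le h),$$

$$E_{j\bmod(h+1)}-\omega_j+\sum_{i=\max(0,j-h)}^{j-1}\omega_i\qquad(1\le j\le k).$$

Their coefficient matrix $Y$ belongs to $\{0,1\}^{m\times(m+1)}$. Subtracting the corresponding $E_l$ from each form of the second kind gives a triangular system. Thus deleting the $\omega_0$ column leaves determinant $\pm1$.

The kernel contains the integer vector $\omega$ with $\omega_j=w_j$ and $\sum_l\omega'_l=-W$. Subset sums of its coordinates include every integer in $[-W,W]$.

**Unimodular Completion.** Put $\ell=K-1-m$. For $X\in\{0,1\}^{\ell\times(\ell-1)}$, define $y$ by $\det[X,b]=\langle y,b\rangle$. By (F2) and (F3), at least a third of all $X$ have $\gcd(y_1,\dots,y_\ell)=1$ and $|y_1|\ge K^{K/2}e^{-O(K)}$.

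For each such $X$, choose $b\in\mathbb Z^\ell$ with $\langle y,b\rangle=1$, and write $b=y/\|y\|^2+Xu$. Round the coordinates of $u$ independently to adjacent integers $z_j$ with $\mathbb Ez_j=u_j$. By Hoeffding's inequality, each coordinate of $X(u-z)$ exceeds $\sqrt{K\ln K}$ in absolute value with probability at most $2K^{-2}$. Replacing $b$ by a suitable $b-Xz$, we may assume $\|b\|_\infty\le W$.

Hence $b=D\omega$ for some $D\in\{0,1\}^{\ell\times(m+1)}$. Form the binary matrix of order $K-1$

$$N=\begin{pmatrix}X&D\\0&Y\end{pmatrix}.$$

Because $\omega_0=1$, determinant-preserving column operations turn its $\omega_0$ column into $(b,0)^\top$. Thus $\det N=\pm\det[X,b]=\pm1$. Deleting that column and the first row leaves determinant $\pm y_1$. Therefore $N^{-1}$ has an entry of absolute value $|y_1|$.

**Passage to Sign Codes.** The sign matrix

$$A_0=\begin{pmatrix}1&\mathbf 1^\top\\\mathbf 1&\mathbf 1\mathbf 1^\top-2N\end{pmatrix}$$

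is invertible, and the lower-right block of its inverse is $-N^{-1}/2$. Choose $i\ge2$ such that $x=A_0^{-1}e_i$ has norm at least $|y_1|/2$. Append $B-K$ copies of the first row. The resulting matrix $A$ has full rank and $\|Ax\|=1$, so $s(A)\le2/|y_1|$.

Distinct blocks $X$ give distinct codes. Their number is at least $\frac132^{\ell(\ell-1)}=2^{K^2}K^{-(1+o(1))K}$. Dividing by $2^{BK}$ proves Eq. 2. □

### A.4 Proof of the Moment Threshold

*Proof of Theorem 1.* We prove the tail bound in three ranges, integrate it, and then apply the two obstructions.

**Tail Bound.** Let $q=(1-\delta)p_*\le r$. We may assume $K<B$ and $\epsilon\le1/L_0$. Write $\epsilon=B^{-\lambda}$ and $P=\mathbb P(0<s(A)\le\epsilon\tau)$. Then

$$\epsilon\tau\le B^{1/2-\lambda},\qquad \epsilon^q\ge2^{-2(1-\delta)\lambda r}.$$

If $\lambda\le c_0B/(2r)$, then $e^{-c_0B}\le\epsilon^q$, and (F1) gives $P\le2(L_0\epsilon)^q$.

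If $\lambda\ge(4+\log_2(eB/r))/\delta$, use Proposition 4 with $\eta=\delta/4$. For large $B$, we have $(1-\eta)/k(K,\eta)\ge(2-\delta)/\log_2B$ and $40\sqrt K\epsilon\tau/\eta\le B^{2-\lambda}\le1$. Since $\binom B{K-1}\le(eB/r)^r$,

$$\log_2P\le r\big[\log_2(eB/r)-(2-\delta)(\lambda-2)\big]\le-2(1-\delta)\lambda r.$$

These two ranges cover every $\lambda$ when $B/r$ exceeds a constant depending on $\delta$. Otherwise $B-K\ge\alpha B$, and it remains to treat $c_0/2\le\lambda\le\Lambda$, where $\alpha$ and $\Lambda$ depend only on $\delta$.

For $\lambda\le1/2+\delta/4$, the first estimate of Proposition 5 gives $P\le2^{-B+o(B)}\le2^{-(1-\delta/2)B}\le\epsilon^q$. For larger $\lambda$, we have $\epsilon\tau\le B^{-\delta/4}$ and $\epsilon^q\ge e^{-2\Lambda B}$, so the second estimate applies with $R=2\Lambda+1$. This proves (i).

**Subcritical Moments.** Apply (i) with $\delta/2$, and put $q=(1-\delta/2)p_*$. Conditioned on full rank, the probability that $\kappa\ge z$ is at most $4(L/z)^q$, where $L$ depends only on $\delta$. For $1\le p\le(1-\delta)p_*$, integration gives

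$$\mathbb E_C\kappa^p\le L^p\left(1+\frac{4p}{q-p}\right)\le L^p(1+8/\delta).$$

Enlarging $L_\delta$ proves (ii).

**Supercritical Moments.** Suppose $K\ge\alpha B$ for a fixed $\alpha>0$. Then $\ln K\sim\ln B$ and $\tau\ge1/(2\sqrt B)$. Proposition 2 yields

$$\frac{\ln\mathcal M_p}{\frac12K\ln K}\ge1-(1+o(1))\frac{p_*+2}{p}-o(1).\tag{15}$$

This proves (iii) when $K\ge\delta B/4$.

If $K<\delta B/4$, require that the first two columns differ exactly in the first row, and that deleting the first row and column leaves rank $K-1$. These conditions have joint probability at least $2^{-B-1}$ and imply $0<s(A)\le\sqrt2$. Also $\tau\ge\sqrt B/2$ and $p\ge(2+\delta)B/\log_2B$. Therefore

$$\mathcal M_p\ge\sqrt{B/8}\;2^{-(B+1)/p}\ge\tfrac16B^{1/2-1/(2+\delta)},$$

which completes (iii).

**Growth Rate.** Eq. 15 and $\kappa\ge\tau/\sqrt B$ give the lower bound in Eq. 4. For the upper bound, apply Cramer's rule and Hadamard's inequality to an invertible $K\times K$ submatrix. This gives $\kappa\le K^{K/2+O(1)}$. With $q=\min\{p,(1-\delta)p_*\}$, part (ii) implies

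$$\mathbb E_C\kappa^p\le L_\delta^q\,K^{(K/2+O(1))(p-q)}.$$

Take logarithms, let $K\to\infty$, and then let $\delta\to0$. □

### A.5 Analysis of the Gradient Estimator

*Proof of Proposition 3.* We first compute the decoder expectations, then average over the Gaussian directions.

**Decoder Expectations.** The smallest eigenvalue of $A^\top A/B$ converges in probability to $(1-\gamma^{-1/2})^2$ (Bai & Yin, 1993). Its empirical spectral law converges to the Marchenko–Pastur law, whose inverse first moment is $(1-1/\gamma)^{-1}$. Since full rank has probability tending to one,

$$\|C^\dagger\|^2\to(\sqrt\gamma-1)^{-2},\qquad K^{-1}\|C^\dagger\|_F^2\to(\gamma-1)^{-1}\tag{16}$$

in probability. Both quantities are at most $\|C^\dagger\|^2$, so Theorem 1(ii) with $p=4$ makes them uniformly integrable. Their expectations converge to the same limits, which proves the formula for $V$.

**Gaussian Averaging.** Put $M_i=C^\dagger e_i\mathbf c_i$ and $h_i=\operatorname{tr}M_i\in[0,1]$. Then $\sum_iM_i=I_K$ and $\widetilde g=K^{-1}\sum_i\mathbf ZM_i\mathbf Z^\top g_i$. The three Gaussian fourth-moment pairings give

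$$\mathbb E_{\mathbf Z}\|\widetilde g\|^2=\frac1{K^2}\sum_{i,j}\langle g_i,g_j\rangle W_{ij},\qquad W_{ij}=h_ih_j+\operatorname{tr}(M_iM_j)+d\operatorname{tr}(M_i^\top M_j).$$

The left side is nonnegative for all choices of the $g_i$, so $W$ is positive semidefinite. Moreover,

$$\Sigma:=\sum_{i,j}W_{ij}=K^2+(d+1)K,\qquad \operatorname{tr}W=2\sum_ih_i^2+d\|C^\dagger\|_F^2.$$

Under the Gram assumption, $\mathbb E_{\mathbf Z}\|\widetilde g\|^2\ge\mu_0d\|C^\dagger\|^2/K^2$. Jensen's inequality proves Eq. 6.

**Averaging over Codes.** As observed in Anonymous (2027), row exchangeability gives $\mathbb E_CM_i=I_K/B$, so $\mathbb E\widetilde g=g$. It also makes $\mathbb E_CW$ a linear combination of $I$ and $\mathbf 1\mathbf 1^\top$. Determining the coefficients from its trace and entry sum yields

$$\mathbb E\|\widetilde g-g\|^2=\frac{d+1}{K}\|g\|^2+\frac{B\,\mathbb E_C\operatorname{tr}W-\Sigma}{K^2(B-1)}\,\nu^2.$$

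Since $\sum_ih_i^2\le K$ and $d\ge K$, the convergence of expectations in Eq. 16 shows that the last coefficient is $(1+o(1))d/(B-K)$. This proves Eq. 5. □
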